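# A SHORT PROOF OF ROBINSON'S STABILITY THEOREM FOR NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson proved that if the constraints of a smooth finite-dimensional nonlinear program are regular at a stationary point, and if the second-order sufficient condition holds there for every multiplier, then the nearby local minimizers and stationary points of slightly perturbed programs form nonempty sets which are continuous at the unperturbed problem. When the constraint sets are polyhedral, the stationary points and multipliers also satisfy an upper Lipschitz bound. We give a short, self-contained proof under the original hypotheses. It rests on one monotonicity argument and one penalty argument, and assumes only calculus, compactness and basic facts about convex sets.

AMS Subject Classification: 90C30, 90C31

Key Words: Nonlinear programming, Upper Lipschitz continuity, Second-order sufficient condition

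## SIGNIFICANCE AND EXPLANATION

The data of an optimization problem are seldom exact. Robinson's theorem gives conditions under which a local solution survives small errors in the data, and for the usual equality and inequality constraints it bounds the movement of the solution in proportion to the errors. It allows dependent constraint gradients and nonunique multipliers. The proof given here needs no previous stability theory, so it can be included in a first course on optimization.

## 1. Introduction

We consider the family of problems

$$\text{minimize } f(x,p)\quad\text{subject to}\quad g(x,p)\in Q^\circ,\quad x\in C. \tag{1.1}$$

Here $C\subset R^n$ is a closed convex set, $Q\subset R^m$ is a closed convex cone with polar $Q^\circ$, and $p$ ranges over a topological space $P$. The functions $f$ and $g$ map $\Omega\times P$ to $R$ and $R^m$, where $\Omega\subset R^n$ is open. Primes denote derivatives in $x$, norms are Euclidean, and $d[z,K]$ is the distance from $z$ to $K$. We write $T_K(z)$ and $N_K(z)$ for the tangent and normal cones to a closed convex set $K$, with $N_K(z)=\emptyset$ for $z\notin K$.

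The first-order conditions for (1.1) form the generalized equation

$$0\in F(x,u,p)+N_{C\times Q}(x,u),\qquad F(x,u,p):=\begin{bmatrix}f'(x,p)+g'(x,p)^*u\\-g(x,p)\end{bmatrix}. \tag{1.2}$$

Let $U(x,p)$ be the set of multipliers $u$ satisfying (1.2). Let $SP(p):=\{x\mid U(x,p)\ne\emptyset\}$ be the set of stationary points, and let $LM(p)$ be the set of local minimizers.

Our standing assumptions are those of Robinson [16, §3]: $f,g,f',g'$ exist and are continuous on $\Omega\times P$, a point $x_0\in SP(p_0)$ is given, and $f(\cdot,p_0)$ and $g(\cdot,p_0)$ are twice Fréchet differentiable at $x_0$. Put $U_0:=U(x_0,p_0)$. The constraints are *regular* at $x_0$ if

$$0\in\operatorname{int}\{g(x_0,p_0)+g'(x_0,p_0)(C-x_0)-Q^\circ\}. \tag{1.3}$$

The main result of [16] assumes (1.3) and the second-order sufficient condition for each $u\in U_0$. It asserts that the parts of $LM(p)$ and $SP(p)$ near $x_0$ are nonempty for $p$ near $p_0$, and are continuous at $p_0$. If $C$ and $Q$ are polyhedral, it also bounds the distance from a nearby solution $(x,u)$ of (1.2) to $\{x_0\}\times U_0$ by a multiple of the change in $F$. These statements are Theorems 3.3 and 4.2, both in [16] and below.

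Robinson's existence proof uses his stability theorem for inequality systems [14], now called metric regularity. His Lipschitz bound uses his theorem on polyhedral multifunctions [15], together with a uniform linearization theorem [16, Th. 4.1]. Later treatments and extensions include Bonnans and Shapiro [2], Hager and Gowda [6], Klatte [11], and Gfrerer and Klatte [5].

The shortest earlier route to the Lipschitz bound known to us is through noncritical multipliers; see Izmailov, Kurennoy and Solodov [9], the book [10], and Mordukhovich and Sarabi [13]. From a sequence violating the bound one constructs a primal-dual solution of a linearized complementarity system, and one then shows that the second-order condition excludes such a solution. This gives estimates near a given multiplier under weaker hypotheses than Robinson's. To recover his whole theorem, one must add arguments for existence and for nonpolyhedral $C$ and $Q$.

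The present proof is simpler in two respects.

First, no linearized system is formed, and no dual direction has to be constructed. The monotonicity argument by which Robinson showed $x_0$ to be isolated [16, Th. 2.3] turns out to give the Lipschitz bound on $x$ as well. In the polyhedral case the monotonicity inequality holds with two independent indices, and we pass to the limit in one index at a time. This adds only a few lines to the isolation proof (Lemma 2.3).

Second, metric regularity is not needed. Minimizing a smoothed penalty function over a ball gives feasibility, a local minimizer and a multiplier together (Theorem 3.2), so even the multiplier rule is proved along the way.

The tools themselves are old. Normalizing a sequence, fixing its active set, and estimating multipliers by Hoffman's lemma [8] are steps we share with the noncritical-multiplier approach. Penalty proofs of the multiplier rule go back to Beltrami [1] and McShane [12]; see [18] for conic constraints. Exact penalization, and the exclusion of infeasible minimizers by a constraint qualification, are treated in [7] and [3], and the square-root smoothing is standard. Our contribution is the arrangement of the proof, in particular Lemma 2.3(ii).

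Section 2 contains the second-order arguments, Section 3 proves existence and continuity, and Section 4 treats the polyhedral case.

## 2. Consequences of the second-order sufficient condition

We first merge the two constraints by setting

$$K:=Q^\circ\times C,\qquad G(x,p):=(g(x,p),x),\qquad L(x,y,p):=f(x,p)+\langle y,G(x,p)\rangle .$$

The relations $q\in N_Q(u)$ and $u\in N_{Q^\circ}(q)$ both mean that $u\in Q$, $q\in Q^\circ$ and $\langle u,q\rangle=0$. Hence (1.2) holds if and only if, for some $v\in R^n$, the vector $y=(u,v)$ satisfies

$$L'(x,y,p)=0,\qquad y\in N_K(G(x,p)). \tag{2.1}$$

Let $Y_0$ be the set of solutions $y$ of (2.1) at $(x_0,p_0)$, and put $z_0:=G(x_0,p_0)$ and $J:=G'(x_0,p_0)$. We shall often use the fact that $N_K$ has a closed graph. In the rest of this section $p=p_0$, and we omit it from the notation.

**DEFINITION 2.1:** *A vector $h$ is critical if $Jh\in T_K(z_0)$ and $f'(x_0)h=0$. The second-order sufficient condition holds for $y_0\in Y_0$ if $H:=L''(x_0,y_0)$ satisfies $\langle h,Hh\rangle>0$ for every critical $h\neq0$.*

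Each $u_0\in U_0$ corresponds to exactly one $y_0=(u_0,v_0)\in Y_0$, and $v_0$ contributes nothing to $H$. Since $T_K(z_0)=T_{Q^\circ}(g(x_0))\times T_C(x_0)$ and the critical unit vectors form a compact set, this is the condition of [16, Def. 2.1] for $u_0$.

The first consequence and its proof are classical.

**PROPOSITION 2.2:** *If the second-order sufficient condition holds for some $y_0\in Y_0$, then $x_0$ is a strict local minimizer.*

PROOF: Otherwise there are feasible points $x_k=x_0+t_kh_k$ with $t_k\downarrow0$, $\|h_k\|=1$, $h_k\to h$ and $f(x_k)\le f(x_0)$. Then $Jh\in T_K(z_0)$ and $0\ge f'(x_0)h=-\langle y_0,Jh\rangle\ge0$, so $h$ is critical. But $\langle y_0,G(x_k)-z_0\rangle\le0$, and so

$$0\ge L(x_k,y_0)-L(x_0,y_0)=\tfrac12t_k^2\langle h,Hh\rangle+o(t_k^2).$$

This contradicts $\langle h,Hh\rangle>0$. ∎

The next lemma will give both the isolation of $x_0$ and the Lipschitz bound.

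**LEMMA 2.3:** *Suppose the second-order sufficient condition holds for every element of $Y_0$. Let $x_k\to x_0$ with $t_k:=\|x_k-x_0\|>0$, let $y_k\in N_K(z_k)$ with $\{y_k\}$ bounded, and define the residuals*

$$r_k:=\big\|\big(L'(x_k,y_k),\ z_k-G(x_k)\big)\big\|.$$

*Then each of the following is impossible:*

*(i) $r_k=0$ for all $k$;*

*(ii) $K$ is polyhedral and $r_k=o(t_k)$.*

PROOF: In either case $r_k=o(t_k)$. Pass to a subsequence along which $h_k:=(x_k-x_0)/t_k\to h$ and $y_k\to y_0$. Then $\|h\|=1$, $z_k\to z_0$, $y_0\in Y_0$, and

$$w_k:=(z_k-z_0)/t_k\to Jh\in T_K(z_0).$$

Since $y_0\in N_K(z_0)$ and $y_k\in N_K(z_k)$, we have

$$\langle y_0,w_k\rangle\le0\le\langle y_k,w_k\rangle. \tag{2.2}$$

In the limit this gives $0=\langle y_0,Jh\rangle=-f'(x_0)h$, so $h$ is critical. With $H:=L''(x_0,y_0)$, we shall reach a contradiction by showing that $\langle h,Hh\rangle\le0$.

Because $G'(x_k)-J=O(t_k)$ and $y_k\to y_0$,

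$$L'(x_k,y_k)=L'(x_k,y_0)+G'(x_k)^*(y_k-y_0)=t_kHh+J^*(y_k-y_0)+o(t_k).$$

The left side is $o(t_k)$. Thus the vectors $\eta_k:=(y_k-y_0)/t_k$, which need not be bounded, satisfy

$$J^*\eta_k\to-Hh. \tag{2.3}$$

In case (i), $z_k=G(x_k)$, so $w_k=Jh_k+O(t_k)$. As $t_k\eta_k\to0$, (2.2) and (2.3) give

$$0\le\langle\eta_k,w_k\rangle=\langle J^*\eta_k,h_k\rangle+o(1)\to-\langle h,Hh\rangle .$$

In case (ii), pass to a further subsequence along which the same defining inequalities of $K$ are active at every $z_k$. The cones $N_K(z_k)$ then coincide, so $y_k\in N_K(z_j)$ for all indices $j,k$ of the subsequence. Hence (2.2) holds with $w_j$ in place of $w_k$, and

$$\langle\eta_k,w_j\rangle\ge0\quad\text{for all } j,k.$$

Letting $j\to\infty$ gives $\langle J^*\eta_k,h\rangle\ge0$. Now letting $k\to\infty$ gives $\langle h,Hh\rangle\le0$ by (2.3). ∎

## 3. Solvability and continuity under perturbation

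Let $\pi$ be the nearest-point projection onto $K$. Recall that $\pi$ is continuous, that $z-\pi(z)\in N_K(\pi(z))$, and that $d[\cdot,K]^2$ is differentiable with gradient $2(z-\pi(z))$.

Regularity enters only through the following estimate. Its proof is the usual normalization argument for boundedness of multipliers; compare [4] and [16, Th. 3.2].

**LEMMA 3.1:** *If (1.3) holds, there are open neighborhoods $M_1\subset\Omega$ of $x_0$ and $W_1$ of $p_0$, and a constant $\kappa>0$, all independent of $f$, such that*

$$\|y\|\le\kappa\|G'(x,p)^*y\|\quad\text{whenever }(x,p)\in M_1\times W_1,\ \ y\in N_K(\pi(G(x,p))). \tag{3.1}$$

PROOF: Since $G'$ and $\pi\circ G$ are continuous, it is enough to find $\kappa$ such that $\|y\|\le\kappa\|A^*y\|$ for all $(A,z)$ near $(J,z_0)$ and all $y\in N_K(z)$. If there were none, we could find $(A_k,z_k)\to(J,z_0)$ and unit vectors $y_k\in N_K(z_k)$ with $A_k^*y_k\to0$. A cluster point would be a unit vector $y=(u,v)\in N_K(z_0)$ with $g'(x_0,p_0)^*u+v=0$. For $c\in C$ and $q\in Q^\circ$ we would then have

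$$\langle u,\ g(x_0,p_0)+g'(x_0,p_0)(c-x_0)-q\rangle=-\langle y,(q,c)-z_0\rangle\ge0 .$$

By (1.3) this forces $u=0$, and then $v=0$, a contradiction. ∎

**THEOREM 3.2:** *Assume (1.3), and let $(\bar x,\bar p)\in M_1\times W_1$.*

*(a) Let $B\subset M_1$ be a closed ball of positive radius centered at $\bar x$. Suppose that for $p=\bar p$, the point $\bar x$ is the unique minimizer of $f(\cdot,p)$ over the feasible points in $B$. Then for each $p$ near $\bar p$, some point of $SP(p)\cap\operatorname{int}B$ minimizes $f(\cdot,p)$ over the feasible points in $B$.*

*(b) If $\bar x\in LM(\bar p)$, then $\bar x\in SP(\bar p)$.*

PROOF: (a) Since $B$ is compact, there is a $\beta$ such that $\|f'(x,p)\|\le\beta$ for all $x\in B$ and all $p$ near $\bar p$. Let $S$ be the boundary of $B$, and put

$$\delta(x,p):=d[G(x,p),K],\qquad \Phi:=f+\rho\,\delta\quad(\rho>0).$$

The sets $\{x\in S\mid f(x,\bar p)+\rho\,\delta(x,\bar p)>f(\bar x,\bar p)\}$ are open in $S$, increase with $\rho$, and together cover $S$. We can therefore fix $\rho>\kappa\beta$ so that

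$$\Phi(x,p)>\Phi(\bar x,p)\quad\text{for all }x\in S \tag{3.2}$$

when $p=\bar p$. By compactness of $S$, (3.2) remains true for $p$ near $\bar p$. Fix any $p\in W_1$ for which (3.2) and the bound $\beta$ hold, and omit it from the notation.

For $\varepsilon>0$ let $x_\varepsilon$ minimize the differentiable function $\Phi_\varepsilon:=f+\rho\sqrt{\delta^2+\varepsilon^2}$ over $B$. Let $\varepsilon\downarrow0$ along a sequence for which $x_\varepsilon$ converges, say to $\hat x$. Since $\Phi\le\Phi_\varepsilon\le\Phi+\rho\varepsilon$, the point $\hat x$ minimizes $\Phi$ over $B$. By (3.2) it is interior to $B$. For small $\varepsilon$ the same is true of $x_\varepsilon$, so $\Phi_\varepsilon'(x_\varepsilon)=0$. That is,

$$f'(x_\varepsilon)+G'(x_\varepsilon)^*y_\varepsilon=0,\qquad y_\varepsilon:=\rho\,\frac{G(x_\varepsilon)-\pi(G(x_\varepsilon))}{\sqrt{\delta(x_\varepsilon)^2+\varepsilon^2}}\in N_K(\pi(G(x_\varepsilon))).$$

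By (3.1), $\|y_\varepsilon\|\le\kappa\beta<\rho$. If $\delta(\hat x)$ were positive we would have $\|y_\varepsilon\|\to\rho$, so $\hat x$ is feasible. Any cluster point of $y_\varepsilon$ now satisfies (2.1) at $\hat x$, so $\hat x\in SP(p)$. Finally, $\Phi=f$ at feasible points, so $\hat x$ minimizes $f$ over the feasible points in $B$.

(b) Apply (a) to the objective $f(x,p)+\|x-\bar x\|^2$, with a small ball $B$ and with $p=\bar p$. The stationary point obtained must be $\bar x$, where the added term has zero gradient. ∎

We can now prove the first half of Robinson's theorem. Continuity is meant in Berge's sense. A multifunction is upper (lower) semicontinuous at a point if every open set containing (meeting) its value there also contains (meets) its values at all nearby points. It is continuous if it is both. We write $SP\cap M$ for the multifunction $p\mapsto SP(p)\cap M$, and similarly for $LM$.

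**THEOREM 3.3:** *Assume (1.3), and suppose the second-order sufficient condition holds for every $u\in U_0$. Then for each sufficiently small closed ball $M$ about $x_0$ there is a neighborhood $W$ of $p_0$ such that:*

*(a) $U$ is uniformly bounded and upper semicontinuous on $M\times W$, and $SP\cap M$ is upper semicontinuous on $W$;*

*(b) $\emptyset\ne LM(p)\cap M\subset SP(p)\cap M$ for each $p\in W$;*

*(c) $LM\cap M$ and $SP\cap M$ are continuous at $p_0$, where both have the value $\{x_0\}$.*

PROOF: Take $M\subset M_1$, and choose $W\subset W_1$ so that $f'$ is bounded on $M\times W$. By (3.1), all solutions $y$ of (2.1) with $(x,p)\in M\times W$ lie in one compact ball $D$. Lemma 2.3(i) then shows that $x_0$ is isolated in $SP(p_0)$. Thus $SP(p_0)\cap M=\{x_0\}$ once $M$ is small enough.

The solutions $(x,y,p)$ of (2.1) with $(x,p)\in M\times W$ form a closed subset $\Gamma$ of $M\times D\times W$. For an open set $O$, the pairs $(x,p)$ with $U(x,p)\not\subset O$ form the projection of $\Gamma\cap\{u\notin O\}$ along $D$. Likewise, the parameters $p$ with $SP(p)\cap M\not\subset O$ form the projection of $\Gamma\cap\{x\notin O\}$ along $M\times D$. Projection along a compact factor preserves closedness, and (a) follows.

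Theorem 3.2(b) gives the inclusion in (b). By Proposition 2.2, $x_0$ is a strict local minimizer for $p_0$. By Theorem 3.2(a), each neighborhood of $x_0$ therefore meets $LM(p)$ for all $p$ near $p_0$. After shrinking $W$ we obtain (b). We also see that both multifunctions in (c) equal $\{x_0\}$ at $p_0$ and are lower semicontinuous there. Their upper semicontinuity at $p_0$ follows from (a) and (b). ∎

Part (a) used only regularity, and the persistence of a local minimizer used the second-order condition for only one multiplier. Thus Theorems 3.1 and 3.2 of [16] have also been proved under their own hypotheses.

## 4. The Lipschitz bound for polyhedral constraints

Now let $C$ and $Q$ be polyhedral. The polar of a polyhedral cone is polyhedral [17, §19], so $K$ is polyhedral. The cone $N_K(z)$ is the polar of the cone defined by the inequalities active at $z$, so it too is polyhedral. For $z$ near $z_0$ every inequality active at $z$ is active at $z_0$, and hence $N_K(z)\subset N_K(z_0)$.

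Lemma 2.3 will bound the displacement of $x$. For the multipliers we use Hoffman's lemma [8], whose short proof we include for completeness.

**LEMMA 4.1:** *Let $E$ be a polyhedral convex set and $A$ a linear map, and suppose $E_0:=\{y\in E\mid Ay=c\}$ is nonempty. Then there is a $\gamma$ such that $d[y,E_0]\le\gamma\|Ay-c\|$ for all $y\in E$.*

PROOF: Otherwise there are $y_k\in E\setminus E_0$, with nearest points $\hat y_k\in E_0$, such that the unit vectors $e_k:=(y_k-\hat y_k)/\|y_k-\hat y_k\|$ satisfy $Ae_k\to0$. We may assume that $e_k\to e$, and that the same defining inequalities $\langle a_i,y\rangle\le\alpha_i$, $i\in I$, of $E$ are active at every $\hat y_k$. For $i\in I$ we have $\langle a_i,e_k\rangle\le0$, and hence $\langle a_i,e\rangle\le0$. Also $Ae=0$. Thus for each $k$ we have $\hat y_k+se\in E_0$ for small $s>0$, and the nearest-point property gives $\langle e_k,e\rangle\le0$. This contradicts $\langle e_k,e\rangle\to1$. ∎

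**THEOREM 4.2:** *Let $C$ and $Q$ be polyhedral, and let the hypotheses of Theorem 3.3 hold. Then the neighborhoods $M$ and $W$ in that theorem, and a constant $\mu$, can be chosen so that*

$$d[(x,u),\{x_0\}\times U_0]\le\mu\,\|F(x,u,p_0)-F(x,u,p)\| \tag{4.1}$$

*whenever $p\in W$, $x\in SP(p)\cap M$ and $u\in U(x,p)$.*

PROOF: Start with $M$, $W$ and $D$ as in the proof of Theorem 3.3. Given such $p$, $x$ and $u$, let $y=(u,v)\in D$ be the corresponding solution of (2.1), and put $z:=G(x,p)$. Then $y\in N_K(z)$, and since $L'(x,y,p)=0$,

$$r:=\|F(x,u,p_0)-F(x,u,p)\|=\big\|\big(L'(x,y,p_0),\ z-G(x,p_0)\big)\big\|.$$

There is a $\sigma>0$, independent of $(x,u,p)$, such that

$$\|x-x_0\|\le\sigma r\quad\text{whenever }\|x-x_0\|\le1/\sigma. \tag{4.2}$$

Indeed, counterexamples for $\sigma=1,2,\dots$ would give a sequence $(x_k,y_k,z_k)$ with $0<t_k\le1/k$ and $r_k<t_k/k$, which Lemma 2.3(ii) excludes. The corresponding parameters need not converge, so nothing is required of the topology of $P$.

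Shrink $M$ and $W$ so that we always have $\|x-x_0\|\le1/\sigma$ and $N_K(z)\subset N_K(z_0)$. Since $f'(\cdot,p_0)$ and $G'(\cdot,p_0)$ are differentiable at $x_0$, we can also arrange that for some $\ell$,

$$\|L'(x,y,p_0)-L'(x_0,y,p_0)\|\le\ell\|x-x_0\|\qquad(x\in M,\ y\in D).$$

Apply Lemma 4.1 with $E=N_K(z_0)$, $A=J^*$ and $c=-f'(x_0,p_0)$, so that $E_0=Y_0$. As $y\in E$, we obtain

$$d[u,U_0]\le d[y,Y_0]\le\gamma\|L'(x_0,y,p_0)\|\le\gamma\,(r+\ell\|x-x_0\|).$$

Together with (4.2), this gives (4.1) with $\mu=\sigma+\gamma(1+\ell\sigma)$. ∎

**COROLLARY 4.3:** *Under the hypotheses of Theorem 4.2, suppose also that $P$ is a subset of a normed space, and that $f'$, $g$ and $g'$ are Lipschitzian in $p$, uniformly for $x\in M$. Then there is a $\lambda$ such that*

$$d[(x,u),\{x_0\}\times U_0]\le\lambda\|p-p_0\|$$

*whenever $p\in W$, $x\in SP(p)\cap M$ and $u\in U(x,p)$.*

PROOF: The multipliers $u$ are uniformly bounded by Theorem 3.3(a), so the right side of (4.1) is at most a constant times $\|p-p_0\|$. ∎

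By Theorem 3.3(b), both bounds apply in particular to the local minimizers in $M$, of which there is at least one for each $p\in W$.
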